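# Redundancy-free invariant networks and a real Chevalley–Shephard–Todd theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hironaka decomposition writes every invariant polynomial uniquely as $\sum_k\eta_kh_k(\theta)$, and this lack of redundancy motivates its use in neural networks. A network, however, learns continuous coefficients $h_k$ from real data. We determine when these remain unique. For a real representation of a finite group, they do exactly when the primaries $\theta_i$ are basic invariants of a finite reflection group. For a compact group, they do exactly when $\nabla\theta_i\cdot\nabla\theta_j\in\mathbb R[\theta]$ for all $i,j$ and some invariant inner product. We also prove a Chevalley–Shephard–Todd theorem in which no group is assumed: a finite real-analytic map germ $\mathbb R^N\to\mathbb R^N$ whose complex fibres through real points are real is, in suitable coordinates, the quotient by a finite reflection group. An extension to singular orbit spaces shows that, for $n\ge d\ge4$ and unconstrained masses, the Lorentz- and permutation-invariant algebra of $n$ momenta in $d$ dimensions has a decomposition with unique continuous coefficients only when $n=d$ and the permutation group is trivial.

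## 1 Introduction

When we build a symmetry into a model, we would like to lose no information and to describe nothing twice. Invariant theory appears to offer both. The invariant polynomials of a reductive group form a free module over a polynomial subalgebra, so each of them has exactly one expression

$$f=\sum_{k=1}^r\eta_k\,h_k(\theta_1,\dots,\theta_D)\tag{1}$$

in terms of fixed *primaries* $\theta_i$ and *secondaries* $\eta_k$. Building on [2, 3, 4], Haddadin [1] turned this *Hironaka decomposition* (HD) into an architecture by letting a neural network learn the $h_k$. Its advertised advantage over ordinary generating sets is that it is free of redundancy.

The uniqueness in (1) concerns polynomial coefficients, whereas a network approximates arbitrary continuous ones and is shown only real data. The difference is visible in one variable, with no symmetry at all. For the primary $x^2$, the expression $h_1(x^2)+xh_2(x^2)$ determines both coefficients on the range of $x^2$. For the primary $x^3$, the secondary $x$ is itself a continuous function of the primary, and uniqueness fails. Which decompositions behave like the first, and which symmetries have one?

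In this work, we show that such decompositions are rigid. Uniqueness holds precisely when the primaries cannot confuse real data with non-real data, and this condition, which mentions no metric, forces their fibres to be related by isometries. For finite groups, the primaries must be the basic invariants of a reflection group (Theorem 4.2). For compact groups, we obtain a finite algebraic criterion (Theorem 4.3). The rigidity survives for analytic maps with no homogeneity, on smooth spaces and on boundaryless orbit spaces of connected compact groups (Theorem 5.2). This lets us treat the non-compact Lorentz group (Theorem 6.1). Of the five algebras tested in [1], only the one with four distinguishable particles admits a decomposition that is redundancy-free on real momenta.

The paper is arranged as follows. Section 2 defines the problem and translates it into geometry, and Section 3 collects the facts we need about orbit spaces. Section 4 contains the homogeneous theorems and Section 5 the analytic one. We turn to particles in Section 6 and to the remaining questions in Section 7. Two technical lemmas are proved in the Appendix.

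Several earlier results are close in spirit. The theorem of Shephard, Todd and Chevalley [5, 6] starts from a finite group, which here has to be produced. Kummer and Shamovich [7] proved that a finite map of smooth real varieties is unramified at real points if the fibres over *all* real points are real. This is the case of Corollary 5.3 with a trivial reflection group. Rudin [8] and Meschiari [9] obtained reflection groups from proper holomorphic maps of the ball and of classical domains, and Theorem 4.2 is a real counterpart of their results. Inner products of gradients were used by Procesi and Schwarz [10] to describe orbit spaces. Mendes and Radeschi [11] characterised invariant algebras of finite groups using the stronger condition of closure under the Laplacian. The interpretation of secondaries as sheets of a covering is standard, and is discussed for example in [12]. Finally, the ideas of transporting an extremal plurisubharmonic function by a polynomial map, and of reading off a metric from it, come from pluripotential theory [13, 14].

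## 2 Framing the problem: redundancy on real data

Let a real reductive algebraic group $G$ act linearly on a real vector space $V$, and let $R=\mathbb R[V]^G$. Homogeneous generators of $R$ define a map $\pi$ on the complexification $V_{\mathbb C}$. Its image $X$ is a normal variety, of dimension $D$ say, on which scalars act by $t\cdot\pi(z)=\pi(tz)$.

Fix a HD $R=\bigoplus_{k=1}^r\eta_k\mathbb R[\theta]$. The map $\theta:X\to\mathbb C^D$ is finite, flat (hence open) and of degree $r$ [15]. A generic fibre consists of $r$ points $p_j$, and the matrix $(\eta_k(p_j))$ is invertible. Throughout, *generic* means outside a proper algebraic, or analytic, subset.

The data range over a semialgebraic set $\Phi\subseteq V$ which is the closure of its interior. For compact groups we always take $\Phi=V$.

**Definition 2.1.** The HD is *redundancy-free on $\Phi$* if continuous functions $h_k:\mathbb R^D\to\mathbb R$ satisfying $\sum_k\eta_kh_k(\theta)=0$ on $\Phi$ must all vanish on $\theta(\Phi)$.

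**Lemma 2.2.** *A HD is redundancy-free on $\Phi$ if and only if $\theta^{-1}(y)\subseteq\pi(\Phi)$ for generic $y\in\theta(\Phi)$. In that case, the fibre over every $y\in\theta(\Phi)$ lies in the closure of $\pi(\Phi)$.*

*Proof:* Generic values are dense in $\theta(\Phi)$. If their fibres lie in $\pi(\Phi)$, the invertibility of $(\eta_k(p_j))$ forces $h_k(y)=0$ at each of them, and so on all of $\theta(\Phi)$. The last claim follows from the same density and the openness of $\theta$.

If the condition fails, it fails on a semialgebraic set with non-empty interior. Over some ball in $\theta(\Phi)$, the fibre then splits into $r$ disjoint smooth sheets, one of which misses $\pi(\Phi)$. So does its complex conjugate, which may be the same sheet. Choose a bump function $b$ supported in the ball, and solve for $h$ so that $\sum_k\eta_k(p_j(y))h_k(y)$ equals $b(y)$ on these sheets and $0$ on the others. The solution is real, smooth and non-zero, and it represents the zero function on $\Phi$. $\square$

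This has a direct meaning for networks. If the HD is redundancy-free and the outputs of a sequence of networks converge, then their coefficients converge at generic points of $\theta(\Phi)$, to limits fixed by the limiting function. Otherwise, universal approximation [16] supplies networks whose outputs tend to zero while their coefficients tend to a non-zero function on an open subset of $\theta(\Phi)$.

The proof also shows that nothing changes if the $h_k$ are required to be smooth. For compact $G$, every smooth invariant has an expansion (1) with smooth coefficients, by the theorems of Schwarz and Mather [17, 18]. We are therefore also asking when the secondaries form a free basis of the smooth invariant functions.

## 3 Orbit spaces of compact groups

In Sections 3 to 5, $G$ is compact, with Lie algebra $\mathfrak g$. We identify $V/G$ with the closed subset $\pi(V)\subset X$ and call its points *real*. An invariant inner product on $V$ is extended bilinearly to $V_{\mathbb C}$, and we write $|z|^2=\bar z\cdot z$. We use three standard results.

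**Minimal vectors** [19, 20]. A vector $z=\xi+i\zeta$ is *minimal* if $\bar z\cdot\mathfrak gz=0$, or equivalently $\zeta\perp\mathfrak g\xi$. Each fibre of $\pi$ contains exactly one $G$-orbit of minimal vectors. They minimise $|z|$ on the fibre and lie in the closure of each of its $G_{\mathbb C}$-orbits. Their stabilisers in $G_{\mathbb C}$ are the complexifications of those in $G$. The induced map $\{\text{minimal vectors}\}/G\to X$ is a homeomorphism.

**Slices** [21, 22]. Let $z$ have a closed orbit with stabiliser $H$, and let $T$ be an $H$-stable complement to $\mathfrak g_{\mathbb C}z$. Then $e\mapsto\pi(z+e)$ identifies the germ of the quotient of $T$ by $H$ with that of $X$ at $\pi(z)$. Invariant holomorphic germs at $0\in V_{\mathbb C}$ descend to $X$.

The points for which $H$ acts trivially on $T$ form a smooth Zariski-open dense set $X_{\rm pr}$. Over it, $\pi$ is a submersion whose fibres are single orbits. Its real points are the principal orbits. They form a Riemannian manifold, on which the inner product of the differentials of $a,b\in R$ is $\nabla a\cdot\nabla b$, and whose geodesics are the images of straight lines perpendicular to the orbits.

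**The minimum principle** [23]. If $v$ is continuous, plurisubharmonic and $G$-invariant on $V_{\mathbb C}$, then $z\mapsto\inf_{g\in G_{\mathbb C}}v(gz)$ is plurisubharmonic.

## 4 Rigidity theorems

It will pay to allow subalgebras that are not polynomial. Let $B\subseteq R$ be a normal graded subalgebra over which $R$ is finite. Let $\vartheta:X\to Z$ be the corresponding map of complex varieties and $r$ its degree. We call $B$ *totally real* if

$$\vartheta^{-1}\big(\vartheta(V/G)\big)=V/G .$$

By Lemma 2.2, a HD is redundancy-free exactly when $\mathbb R[\theta]$ is totally real.

Let $X^\circ$ be the Zariski-open dense set of points whose image is a smooth point of $Z$ with $r$ preimages, all in $X_{\rm pr}$. Near a point of $X^\circ$, the correspondence $\vartheta^{-1}\circ\vartheta$ splits into $r$ local biholomorphisms, which we call its *branches*. They commute with scalings close to $1$. Summing over the branches gives the trace $\operatorname{Tr}:R\to B$, which preserves degrees.

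### 4.1 Real fibres force isometries

**Theorem 4.1.** *If $B$ is totally real, there is an invariant inner product with $x\cdot x\in B$ for which the branches at real points of $X^\circ$ are local isometries of $V/G$. For this inner product, $\nabla a\cdot\nabla b\in B$ whenever $a,b\in B$.*

*Proof:* Let $q_0$ be a positive definite invariant quadratic form. Since the fibres through real points are real, $q=\operatorname{Tr}q_0$ satisfies $q\ge q_0$ on $V$. We take $q\in B$ as our inner product.

Consider the $G$-invariant norm

$$L(z)=\max\{|z\cdot(a-ib)|:\ a,b\in V\text{ orthonormal}\}.$$

(If $\dim V=1$ there is nothing to prove.) Its logarithm is plurisubharmonic. On the quadric $z\cdot z=1$, the parts of $z=\xi+i\zeta$ satisfy $\xi\perp\zeta$ and $|\xi|^2-|\zeta|^2=1$, so

$$\log L(z)=\log(|\xi|+|\zeta|)=\operatorname{arsinh}|\zeta|.$$

This is an increasing function of $|z|$. Hence, on $\{q=1\}\subset X$, the function

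$$u(\pi(z))=\inf_{g\in G_{\mathbb C}}\log L(gz)$$

equals $\operatorname{arsinh}|\operatorname{Im}z|$ when $z$ is minimal. It is continuous and vanishes at real points, and $u\circ\pi$ is plurisubharmonic by the minimum principle.

Let $\xi\in V$ be a unit vector with $\pi(\xi)\in X^\circ$, and let $\zeta$ be a unit vector perpendicular to $\xi$ and $\mathfrak g\xi$. For $t\in\mathbb C$, put

$$c(t)=\pi(\xi\cos t+\zeta\sin t),\qquad U(t)=\max\{u(p):\ \vartheta(p)=\vartheta(c(t))\}.$$

This makes sense because $q\in B$. The function $U$ is upper semicontinuous. Outside the discrete set where $c(t)\notin X^\circ$, the points $p$ vary holomorphically and lift locally to $V_{\mathbb C}$, so $U$ is subharmonic there.

Since $\vartheta$ is finite and homogeneous, a minimal $z'$ with $\vartheta\pi(z')=\vartheta\pi(z)$ satisfies $|z'|\le C|z|$. Thus $U(t)\le|\operatorname{Im}t|+C'$. Total reality says that $U=0$ on the real axis. The Phragmén–Lindelöf principle, which is unaffected by a discrete exceptional set, now gives

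$$U(is)\le s\qquad\text{for small }s>0.\tag{2}$$

Let $w$ be a branch at $\pi(\xi)$. It maps real points to real points, so we can write $w(c(0))=\pi(\xi')$ and $(w\circ c)'(0)=d\pi(\zeta')$ with $\xi',\zeta'\in V$ and $\zeta'\perp\mathfrak g\xi'$. Consider the map $(\alpha,\beta)\mapsto\pi(\alpha+i\beta)$, where $\alpha$ lies in the normal slice at $\xi'$ and $\beta\perp\mathfrak g\alpha$. Its differential at $(\xi',0)$ is $(\dot\alpha,\dot\beta)\mapsto d\pi(\dot\alpha+i\dot\beta)$, so it is a local diffeomorphism onto $X$. The point $w(c(is))$ therefore has a minimal representative with imaginary part $s\zeta'+O(s^2)$, and

$$u\big(w(c(is))\big)=|\zeta'|\,s+O(s^2).$$

By (2), $|\zeta'|\le1$.

So $w$ does not increase lengths on the quotient of the unit sphere. Its inverse is also a branch, so it preserves them. As $w$ preserves $q$ and commutes with scaling, it is a local isometry of $V/G$.

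Finally, for $a,b\in B$, the invariant $f=\nabla a\cdot\nabla b$ is now constant on generic real fibres. Hence $f=\operatorname{Tr}f/r\in B$. $\square$

### 4.2 Finite groups

**Theorem 4.2.** *Let $\theta_1,\dots,\theta_N$ be homogeneous real polynomials of positive degree on $V=\mathbb R^N$. The following are equivalent.*

1. *For every $x\in\mathbb R^N$, all complex solutions $z$ of $\theta(z)=\theta(x)$ are real.*
2. *The $\theta_i$ generate the invariant algebra of a finite reflection group $W\subset GL(V)$.*

*In particular, a HD for a finite group $G\subset GL(V)$ is redundancy-free if and only if its primaries are basic invariants of a finite real reflection group containing $G$.*

*Proof:* Under (2), the complex fibres of $\theta$ are $W$-orbits, which gives (1).

Under (1), $\theta^{-1}(0)$ is a complex cone inside $\mathbb R^N$, so it is $\{0\}$ and $\theta$ is finite. Apply Theorem 4.1 to the trivial group and $B=\mathbb R[\theta]$. A local isometry of Euclidean space that commutes with scaling is linear. The finite group $W$ of orthogonal maps preserving $\theta$ is therefore transitive on generic real fibres. Every $f\in\mathbb R[V]^W$ then equals $\operatorname{Tr}f/r$, so $\mathbb R[V]^W=\mathbb R[\theta]$. By [5, 6], $W$ is generated by reflections.

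For the last statement, $G$ preserves $V$, so total reality for $G$ is the same as (1). Any $g\in G$ preserves $\theta$ and so lies in $W$. $\square$

Permutation representations thus always have redundancy-free decompositions, but many others have none. For example, the binary dihedral groups act irreducibly on $\mathbb R^4$, where an irreducible reflection group has order at most $14400$. Every binary dihedral group of larger order is excluded.

### 4.3 Compact groups

**Theorem 4.3.** *A HD for a real representation of a compact group is redundancy-free if and only if, for some invariant inner product,*

$$\nabla\theta_i\cdot\nabla\theta_j=M_{ij}(\theta)\qquad(1\le i,j\le D)\tag{3}$$

*with polynomials $M_{ij}$.*

By the proof of Theorem 4.1, it is enough to test the single inner product $\operatorname{Tr}q_0$.

*Proof:* Necessity is Theorem 4.1. Assume (3).

At a generic $x\in V$, the $\nabla\theta_i$ form a basis of the normal space to the orbit, which contains $x$. Writing $x=\sum c_i\nabla\theta_i$, Euler's identity gives $(Mc)_i=(\deg\theta_i)\theta_i$. So $q=x\cdot x=c^{\mathsf T}Mc$ is a rational function of $\theta$. Being integral over $\mathbb R[\theta]$, it belongs to $\mathbb R[\theta]$.

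*Transport between points of a fibre.* Let $\pi(z)\in X^\circ$ and $v=\sum c_i\nabla\theta_i(z)$ with $c\in\mathbb C^D$. By skew-symmetry, $v$ stays perpendicular to the orbits along the line $z+tv$. Thus $v=\sum c_i(t)\nabla\theta_i(z+tv)$ for small $t$. Put $y(t)=\theta(z+tv)$. Differentiating and using (3) gives

$$\dot y=M(y)c,\qquad \dot c_k=-\tfrac12\,c^{\mathsf T}\partial_kM(y)\,c.$$

The polynomial $y(t)$ therefore depends only on $\theta(z)$ and $c(0)$.

Suppose now that $\theta(z)=\theta(x)$ with $x$ real, and let $H_z$ be the real span of the $\nabla\theta_i(z)$. By (3), the map

$$\tau_z:\nabla\theta_i(z)\mapsto\nabla\theta_i(x)$$

is an isometry from $H_z$, with the bilinear product, onto the normal space at $x$. It sends $z=\frac12\nabla q(z)$ to $x$. By the previous paragraph, its complex-linear extension satisfies

$$\theta(\tau_zv)=\theta(v)\qquad\text{for all }v\in H_z\oplus iH_z.\tag{4}$$

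*The point furthest from being real.* Let $S\subset V$ be the unit sphere, and let $\Xi=\theta^{-1}(\theta(S))\subset X$. This set is compact and $q=1$ on it. Among the minimal vectors over $\Xi$, choose $z_0$ with $\kappa=|z_0|^2$ largest. It suffices to prove that $\kappa\le1$, since a vector with $z\cdot z=1$ and $|z|^2\le1$ is real.

Lemma A.1 provides $f\in R\otimes\mathbb C$ with $f(z_0)=0$ and $\nabla f(z_0)=\bar z_0$, such that $\operatorname{Re}f\le0$ on $\Xi$ near $\pi(z_0)$.

Since $\theta$ is open, $\Xi\cap X^\circ$ is dense in $\Xi$. Choose minimal vectors $z_\nu\to z_0$ over this set, and $x_\nu\in S$ with $\theta(x_\nu)=\theta(z_\nu)$. Identify $H_{z_\nu}$ isometrically with $\mathbb R^D$, so that $z_\nu$ is the first basis vector $e_1$. By (4), $\pi$ maps the unit sphere of $H_{z_\nu}$ into $\Xi$. The homogeneous components of $\pi|_{H_{z_\nu}}$ therefore have bounded coefficients. Along a subsequence:

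- $\pi|_{H_{z_\nu}}$ converges to a polynomial map $\Pi$, which sends the unit sphere into $\Xi$ and $e_1$ to $\pi(z_0)$;
- $\tau_{z_\nu}$ converges to an isometric embedding $\tau:\mathbb R^D\to V$, whose image is perpendicular to the orbit of $x=\tau e_1$.

Regard $f$ as a function on $X$ and put $F=f\circ\Pi$. On the unit sphere, $\operatorname{Re}F$ has a local maximum at $e_1$. The radial derivative of $F$ there is $\lim\nabla f(z_\nu)\cdot z_\nu=\kappa$. Hence

$$\nabla F(e_1)=\kappa e_1+i\beta,\qquad\beta\in\mathbb R^D,\quad\beta\perp e_1.$$

The vector $\nabla f(z_\nu)$ lies in $H_{z_\nu}\oplus iH_{z_\nu}$. Applying (4) to it and passing to the limit gives

$$\theta(\kappa x+i\tau\beta)=\theta(\bar z_0)=\theta(z_0),$$

because $\theta(z_0)$ is real. Thus $\kappa x+i\tau\beta$ is a minimal vector over $\Xi$. The equation $q=1$ reads $\kappa^2-|\beta|^2=1$, so the squared Hermitian norm of this vector is $2\kappa^2-1$. By the choice of $z_0$, we have $2\kappa^2-1\le\kappa$, and so $\kappa\le1$. $\square$

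## 5 Doing without homogeneity

We now localise, since the primaries are no longer homogeneous when expanded about a point other than the origin. In this Section, $G$ is compact and connected, and we assume that $V/G$ has *no boundary*, meaning that $X\setminus X_{\rm pr}$ has codimension at least two. The trivial group is allowed.

Call an irreducible divisor a *wall* if its real points form a set of dimension $D-1$. Such a set lies in no proper analytic subset of the divisor, so generic points of a wall can be chosen real. At such a point, a finite real map to a normal variety has the form

$$(x_1,\dots,x_D)\mapsto(\pm x_1^e,x_2,\dots,x_D)\tag{5}$$

in real coordinates. If its fibres through real points are real, then $e\le2$.

**Lemma 5.1.** *If $B$ is totally real, every ramification divisor $\Delta$ of $\vartheta$ is a wall, and so has ramification index two.*

*Proof:* Suppose first that $z=\xi+i\zeta$ is minimal and $\pi(\xi)\in X^\circ$. By Theorem 4.1, the branches carry the geodesic $\pi(\xi+t\zeta)$ to geodesics $\pi(\xi_j+t\zeta_j)$, with $\zeta_j\perp\mathfrak g\xi_j$. Each $b\in B$ takes the same values along all $r$ lines for small real $t$, and hence for $t=i$. The minimal vectors $\xi_j+i\zeta_j$ lie in distinct $G$-orbits. So the fibre through $\pi(z)$ has $r$ points, and $\vartheta$ is unramified there.

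Now let $z$ be minimal, with $\pi(z)$ on $\Delta$ and on no other component of $X\setminus X^\circ$. As $\Delta$ is a cone, the first paragraph shows that $\pi(\operatorname{Re}\lambda z)\notin X^\circ$ for every $\lambda\in\mathbb C$. The complex span of $\operatorname{Re}z$ and $\operatorname{Im}z$ therefore maps into $X\setminus X^\circ$. Being irreducible, it maps into $\Delta$.

Stratify the real points of $\Delta$ into finitely many semialgebraic manifolds of constant orbit type, of dimension at most $k$ say. On some interval of $t$, the curve $\operatorname{Re}(e^{it}z)$ lies over a single stratum. Its velocity is $-\operatorname{Im}(e^{it}z)$, which is perpendicular to the orbit. So $\pi(z)$ is determined by a tangent vector to a stratum and a phase. Counting real dimensions gives $2(D-1)\le2k+1$, whence $k=D-1$. $\square$

**Theorem 5.2.** *Let $G$ be compact and connected, and let $V/G$ have no boundary. Let $\theta:(X,0)\to(\mathbb C^D,0)$ be a finite holomorphic germ, real-valued on $V/G$, whose fibres through real points are real. Then $\theta$ is the quotient by a finite group $W$ of automorphisms of $(X,0)$. This group preserves $V/G$ and is generated by involutions that fix a divisor pointwise.*

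*Moreover, $w_0(p)=\lim_{t\to0}t^{-1}\cdot w(t\cdot p)$ defines a faithful action of $W$ on $X$ by graded automorphisms, with the same two properties.*

*Proof:* We work with a small proper representative of $\theta$, of degree $r$.

*Step 1: the leading terms are totally real.* Let $\mathcal O$ be the ring of real germs on $(X,0)$, filtered by the order of vanishing at $0\in V$. Its associated graded ring is $R$. Let $A=\mathbb R\{\theta\}$, and let $B\subseteq R$ be spanned by the lowest-order terms of the elements of $A$.

The normalised trace $E:\mathcal O\to A$ is given at a real point $x$ by

$$Ef(x)=\frac1r\sum_{j=1}^rf(x_j),$$

where the $x_j\in V$ represent the fibre, with multiplicity. The function $E(x\cdot x)$ is analytic and non-negative, and vanishes at $0$. It is therefore $O(|x|^2)$, so that

$$|x_j|\le C|x|.\tag{6}$$

Hence $E$ preserves the filtration and induces a $B$-linear projection $E_0:R\to B$.

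Fix $x\in V$, and rescale the fibre through $tx$ by $t^{-1}$. By (6), it converges along some sequence $t\to0$ to real points $x_1^0=x,x_2^0,\dots,x_r^0$. Then $E_0f(x)=\frac1r\sum_jf(x_j^0)$ for all $f\in R$. By Newton's identities, the polynomials $\prod_j(T-f(x_j^0))$ are the values at $x$ of one monic polynomial over $B$, of which $f$ is a root.

It follows that $R$ is finite over $B$. The algebra $B$ is normal, being a direct summand of $R$. If $p\in X$ gives $B$ the same values as $x$ does, then $f(p)$ is among the $f(x_j^0)$ for every $f\in R$. So $p$ is one of the $\pi(x_j^0)$, and $B$ is totally real.

*Step 2: every ramification divisor $\mathcal D$ of $\theta$ is a wall.* Let $\widetilde{\mathcal D}$ be the closure of $\{(p,t):t\ne0,\ t\cdot p\in\mathcal D\}$ near $X\times\{0\}$. Its fibre at $t=0$ is a homogeneous divisor, the tangent cone of $\mathcal D$. Let $\Delta$ be one of its components.

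Choose $a_1,\dots,a_D\in A$, of orders $k_i$, whose lowest-order terms give local coordinates on the normal variety $Z$ at generic points of $\vartheta(\Delta)$. Near a generic $p\in\Delta$, let $J(p,t)$ be the Jacobian of

$$p\mapsto\big(t^{-k_i}a_i(t\cdot p)\big)_{i=1}^D.$$

It is holomorphic across $t=0$. Since the $a_i$ are functions of $\theta$, it vanishes on $\widetilde{\mathcal D}$. So $\vartheta$ ramifies along $\Delta$.

By Lemma 5.1, we may take $p$ and the coordinates real, and $J(\cdot,0)$ vanishes to first order along $\Delta$. Near $(p,0)$, the set $J=0$ is then a smooth hypersurface, and so coincides with $\widetilde{\mathcal D}$. As $J$ is real, the implicit function theorem gives a real $(D-1)$-manifold in its fibre over each small real $t$. Thus $\mathcal D$ is a wall.

*Step 3: if one sheet folds, all do.* Let $p$ be a generic real point of $\mathcal D$. Every point of its fibre is real, and at each of them $\theta$ has the form (5) with $e\le2$. If $e=1$ at one of them, then $\theta(V/G)$ contains a real neighbourhood of $\theta(p)$. Over half of that neighbourhood, the fold at $p$ contributes non-real points, which is a contradiction. So $e=2$ throughout the fibre.

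*Step 4: the group.* At two folds over the same point, the equation $x_1'^2=x_1^2$ has the holomorphic solutions $x_1'=\pm x_1$. By Step 3, the $r$ branches of $\theta^{-1}\circ\theta$ are therefore locally single-valued outside an analytic set of codimension two in $X$.

By Lemma A.2, the preimage of this set in $V_{\mathbb C}$ has codimension at least two, so its complement in a small ball is simply connected. The pulled-back branches are single-valued there and extend holomorphically to the ball. They are invariant because $G$ is connected, and so descend to $r$ distinct germs $w:(X,0)\to(X,0)$ with $\theta\circ w=\theta$.

These form a group $W$ with quotient map $\theta$, and they preserve $V/G$ by hypothesis. Let $W'$ be the subgroup generated by the involutions fixing the ramification divisors. Then $X/W'\to\mathbb C^D$ is unramified outside codimension two. Simple connectivity again shows that it has degree one, so $W'=W$.

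Finally, (6) shows that $W$ preserves the filtration of $\mathcal O$, and $w_0$ is the induced automorphism of $R$. It preserves the closed set $V/G$ and fixes the tangent cone of any divisor fixed by $w$. If $w_0=1$ and $wf-f\ne0$, then the lowest-order term of $w^ef-f$ is $e$ times that of $wf-f$. This is impossible when $e$ is the order of $w$, so the action is faithful. $\square$

For the trivial group, the real-analytic change of coordinates $x\mapsto|W|^{-1}\sum_ww_0^{-1}w(x)$ makes the action linear. We obtain the following.

**Corollary 5.3 (A real Chevalley–Shephard–Todd theorem).** *Let $\theta:(\mathbb R^N,0)\to(\mathbb R^N,0)$ be a real-analytic germ whose complexification is finite. Its complex fibres through real points are real if and only if, after real-analytic changes of coordinates in source and target, its components are basic invariants of a finite real reflection group.*

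The hypothesis on the boundary is needed in Theorem 5.2. Let $SO(3)\times SO(3)$ act on $\mathbb R^3\oplus\mathbb R^3$, and let $a,b$ be the two lengths. The primaries $a^2+b^2$ and $\operatorname{Re}(a+ib)^6$ are totally real. They fold the quadrant $V/G$ into three equal sectors, and this map of degree three is not a quotient by a group.

## 6 Lorentz- and permutation-invariant networks

Consider $n$ momenta in $d$-dimensional Minkowski space, with signature $(+,-,\dots,-)$ and symmetry group $SO(1,d-1)\times P$, where $P\subseteq S_n$. As in [1], the masses are not fixed. There are two natural choices of $\Phi$: all real momenta, or the *physical region*, in which each momentum lies in the closed forward light cone.

**Theorem 6.1.**

1. *Let $n\ge d\ge4$, and let $\Phi$ be either region. A HD that is redundancy-free on $\Phi$ exists if and only if $n=d$ and $P$ is trivial.*
2. *Let $d=4$, and let $\Phi$ consist of all real momenta. Such a HD exists if and only if $n\le2$, or $n\le4$ and $P$ is trivial.*

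We use one elementary observation. Let $S\mapsto gSg^{\mathsf T}$ be a non-trivial map of finite order on symmetric $m\times m$ matrices, with $m\ge3$. In a complex eigenbasis of $g$, it multiplies the entry $S_{ij}$ by $\lambda_i\lambda_j$. Then *at least two* of the multipliers with $i\le j$ differ from $1$. Indeed, if all but one equal $1$, so does the last, because $\lambda_i\lambda_j=(\lambda_i\lambda_l)(\lambda_j\lambda_l)/\lambda_l^2$ for $l\ne i,j$.

*Proof:* (1) If $n=d$ and $P$ is trivial, take the dot products as primaries, with secondaries $1$ and the epsilon contraction. The two points of a generic fibre are exchanged by a spatial reflection, which preserves $\Phi$. Lemma 2.2 applies.

Conversely, let $\theta$ be the primaries of a redundancy-free HD, viewed as a finite map on the quotient by $SO(d,\mathbb C)$ alone. We examine it at *threshold*, where every momentum equals $(1,0,\dots,0)$. This point is interior to $\Phi$. Put $k=d-1$ and $m=n-1$. The configurations with zero total spatial momentum form a slice

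$$V'=\mathbb R^n\oplus(\mathbb R^k\otimes\mathbb R^m),$$

on which the stabiliser $SO(k)$ acts. Its complex quotient is $X=\mathbb C^n\times X_1$, where $X_1$ is the quotient for $m$ vectors in $k$ dimensions. The non-principal points of $X_1$ have Gram matrices of rank at most $k-2$. They have codimension $2(m-k)+3$, so there is no boundary.

A real configuration whose invariants are near their threshold values has timelike total momentum. In its rest frame, with time oriented suitably, it is a point of the real slice near threshold. By Lemma 2.2, the germ of $\theta$ therefore satisfies the hypotheses of Theorem 5.2. We obtain a group $W$, which contains $P$.

Consider the graded action of $W$. It preserves the span of the linear invariants, which are the coordinates of $\mathbb C^n$, and so it acts on $\{0\}\times X_1$. Let $w$ be one of the generating involutions. Its fixed divisor is a cone, so it meets $\{0\}\times X_1$ in a set of codimension at most one in $X_1$.

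Now $w$ acts linearly on Gram matrices. It preserves the positive semi-definite ones of rank at most $k$, and hence their convex hull, the whole positive semi-definite cone. The linear automorphisms of this cone are the maps $S\mapsto gSg^{\mathsf T}$. If this map were non-trivial, our observation would give two distinct dot products, in a suitable basis of $\mathbb C^m$, that vanish on the fixed set. Since $k\ge3$, these are irreducible and coprime polynomials in the vectors, so the fixed set would have codimension at least two in $X_1$.

Hence $W$ fixes all Gram matrices. A non-trivial permutation of $n\ge3$ particles does not, so $P$ is trivial.

Each generator therefore acts on $X_1$ either trivially or by parity. The fixed set of parity has codimension $m-k+1=n-d+1$. If $n>d$, parity is excluded and $W$ acts trivially on $X_1$. It then acts faithfully on the linear invariants, because an element that is trivial both on them and modulo them is unipotent in each degree. So a generic point of $\mathbb C^n\times\{0\}$ near the origin has trivial stabiliser in $W$, and $\theta$ is a local isomorphism there. This is impossible, since $X_1$ is singular at $0$.

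(2) If $n\le2$, or if $n=3$ and $P$ is trivial, the invariant algebra is polynomial and we may take $r=1$. By (1), it remains to show that $P$ must be trivial when $n=3$.

The real Gram matrices form the closed cone $C$ of symmetric $3\times3$ matrices with at most one positive eigenvalue. By Lemma 2.2, the fibres of $\theta$ through $C$ lie in $C$. By homogeneity, the same holds for $-C$, and these two cones cover all real symmetric matrices. Theorem 4.2 gives a reflection group $W\supseteq P$ on this space which preserves $C$.

The group $W$ preserves the Zariski closure of $\partial C$, namely $\det S=0$, and so also its singular locus, the matrices of rank at most one. Each element thus maps the positive semi-definite cone to itself or to its negative, and has the form $S\mapsto\pm gSg^{\mathsf T}$. Only the plus sign preserves $C$. By our observation, no such map is a reflection. So $W$ is trivial, and so is $P$. $\square$

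Part (1) holds with the same proof in Euclidean signature, with $\Phi$ the whole space.

## 7 Discussion

We have determined when a Hironaka decomposition of a compact group keeps its uniqueness for continuous coefficients and real data. The answer is the gradient condition (3), which for finite groups means that the primaries come from a reflection group. For four or more particles in four dimensions with unconstrained masses, no choice of primaries works, apart from the case of exactly four distinguishable particles.

These results concern exact uniqueness. They leave the approximating power of HD networks intact, and they do not conflict with the gains measured in [1]. They do show that, for four of the five algebras tested there, the coefficients of such a network are not determined by the continuous function it approximates.

Several questions remain. We have no general criterion for non-compact groups, and Theorem 6.1 leaves open some cases with $n<d$, including three identical particles in the physical region. We have not treated data confined to fixed mass shells. It would also be desirable to find the analytic form of Theorem 4.3 for orbit spaces with boundary, where the example in Section 5 shows that a group cannot be expected. On the computational side, the number of missing real sheets in Lemma 2.2 measures the redundancy of a decomposition, and one could test whether it predicts performance.

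## Appendix A: Two lemmas on quotients

We use the notation of Section 3.

**Lemma A.1.** *Let $z_0$ be minimal. There is $f\in R\otimes\mathbb C$, with $f(z_0)=0$ and $\nabla f(z_0)=\bar z_0$, such that*

$$|z|^2\ge|z_0|^2+2\operatorname{Re}f(z)$$

*for every minimal $z$ with $\pi(z)$ near $\pi(z_0)$.*

*Proof:* Let $T$ be the Hermitian complement of $\mathfrak g_{\mathbb C}z_0$. The linear function $\ell(e)=\bar z_0\cdot e$ vanishes on $\mathfrak g_{\mathbb C}z_0$ and is invariant under the stabiliser. By the slice theorem, some $f\in R\otimes\mathbb C$ satisfies $f(z_0+e)=\ell(e)+O(|e|^3)$ for $e\in T$. Its differential at $z_0$ is $\ell$.

Given $z$, move it by $G$ to be as close as possible to $z_0$, and write $z=z_0+e$. Then $e$ is small, and $\operatorname{Re}(\bar e\cdot Az_0)=0$ for all $A\in\mathfrak g$. Expanding the minimality condition $\bar z\cdot Az=0$ gives $\operatorname{Im}(\bar e\cdot Az_0)=O(|e|^2)$. The component of $e$ along $\mathfrak g_{\mathbb C}z_0$ is therefore $O(|e|^2)$, and $f(z)=\ell(e)+O(|e|^3)$. The claim follows from

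$$|z|^2=|z_0|^2+2\operatorname{Re}\ell(e)+|e|^2.\qquad\square$$

**Lemma A.2.** *If $G$ is connected and $\Sigma$ is an analytic germ of codimension at least two in $X$, then $\pi^{-1}(\Sigma)$ has codimension at least two in $V_{\mathbb C}$.*

*Proof:* A component of codimension one would lie in the algebraic set where the fibres of $\pi$ have excess dimension. That set would then have an irreducible component $\{f=0\}$ whose image has codimension at least two.

As $G$ is connected, it preserves this component, and so multiplies $f$ by a unitary character. Let $\bar f$ be the polynomial with conjugate coefficients. Then $f\bar f$ is invariant, and its zero set in $X$ is a divisor. But this zero set is the union of $\pi(\{f=0\})$ and its complex conjugate, which is a contradiction. $\square$

## References

[1] W. Haddadin, Invariant polynomials and machine learning (2021), arXiv:2104.12733.

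[2] B. Gripaios, W. Haddadin, C. G. Lester, Lorentz- and permutation-invariants of particles, J. Phys. A 54 (2021) 155201.

[3] B. Gripaios, W. Haddadin, C. G. Lester, Lorentz and permutation invariants of particles II (2020), arXiv:2007.05746.

[4] D. Yarotsky, Universal approximations of invariant maps by neural networks (2018), arXiv:1804.10306.

[5] G. C. Shephard, J. A. Todd, Finite unitary reflection groups, Canad. J. Math. 6 (1954) 274–304.

[6] C. Chevalley, Invariants of finite groups generated by reflections, Amer. J. Math. 77 (1955) 778–782.

[7] M. Kummer, E. Shamovich, Real fibered morphisms and Ulrich sheaves, J. Algebraic Geom. 29 (2020) 167–198.

[8] W. Rudin, Proper holomorphic maps and finite reflection groups, Indiana Univ. Math. J. 31 (1982) 701–720.

[9] M. Meschiari, Proper holomorphic maps on an irreducible bounded symmetric domain of classical type, Rend. Circ. Mat. Palermo 37 (1988) 18–34.

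[10] C. Procesi, G. Schwarz, Inequalities defining orbit spaces, Invent. Math. 81 (1985) 539–554.

[11] R. A. E. Mendes, M. Radeschi, Laplacian algebras, manifold submetries, and the inverse invariant theory problem, Geom. Funct. Anal. 30 (2020) 536–573.

[12] R. de Mello Koch, J. P. Rodrigues, Secondary invariants and non-perturbative states (2026), arXiv:2604.15600.

[13] M. Klimek, Pluripotential theory, Oxford University Press, 1991.

[14] M. Baran, Bernstein type theorems for compact sets in $\mathbb R^n$, J. Approx. Theory 69 (1992) 156–166.

[15] H. Derksen, G. Kemper, Computational invariant theory, Springer, 2002.

[16] A. Pinkus, Approximation theory of the MLP model in neural networks, Acta Numerica 8 (1999) 143–195.

[17] G. W. Schwarz, Smooth functions invariant under the action of a compact Lie group, Topology 14 (1975) 63–68.

[18] J. N. Mather, Stability of $C^\infty$ mappings I: the division theorem, Ann. of Math. 87 (1968) 89–104.

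[19] G. Kempf, L. Ness, The length of vectors in representation spaces, in: Algebraic geometry, Lecture Notes in Math. 732, Springer, 1979, 233–243.

[20] G. W. Schwarz, The topology of algebraic quotients, in: Topological methods in algebraic transformation groups, Progr. Math. 80, Birkhäuser, 1989, 135–151.

[21] D. Luna, Slices étales, Bull. Soc. Math. France, Mémoire 33 (1973) 81–105.

[22] D. Luna, Fonctions différentiables invariantes sous l'opération d'un groupe réductif, Ann. Inst. Fourier 26 (1) (1976) 33–49.

[23] J.-J. Loeb, Action d'une forme réelle d'un groupe de Lie complexe sur les fonctions plurisousharmoniques, Ann. Inst. Fourier 35 (4) (1985) 59–97.
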